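# When Stationary Linear Local and Remote Controllers Are Optimal over Noisy Uplinks: Continuous-Time Plants with Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote controller and $N$ local controllers share a positive definite quadratic average cost for $N$ continuous-time linear Gaussian plants. Each local controller sees its own plant. The remote controller receives a fixed linear output of each plant in white noise and relays it over perfect downlinks. The local controllers can therefore signal through their plants, as in Witsenhausen's counterexample.

We assume that each plant is controllable from its local input and that its disturbance excites every locally actuated direction. A semidefinite program then bounds the cost of all strategies from below. For *matched* disturbances, whose intensity is proportional to $BR^{-1}B^\top$, we prove two exact results. First, some stationary linear profile is optimal among all profiles if and only if, for each plant, two coupled Riccati equations have a solution that meets a spectral radius condition. The condition holds for all scalar plants and fails for an explicit second-order plant. Second, whether or not it holds, the program gives the limiting optimal cost per copy when every plant is replicated many times.

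## I. Introduction

Many networked control systems divide authority between local devices and a remote station. A vehicle or a room thermostat knows its own state, while the station sees the whole system through weak uplinks. The station usually has enough power to make the downlinks reliable. The designer must decide how these controllers should act together.

Asghari, Ouyang and Nayyar [1] answered this question for uplinks that either deliver the state exactly or drop it. Their information structure is not partially nested [2], yet linear strategies are optimal. Infinite-horizon versions appear in [3], [4], and Afshari and Mahajan [5] gave a proof by completion of squares. In these models a delivered packet removes all uncertainty about a plant, and a dropped packet removes none. A local controller gains nothing by making its state easier to recognize.

With a noisy uplink it can gain. This is the mechanism of Witsenhausen's counterexample [6], and here it operates at every instant. Exact solutions are known in related problems where a separate encoder or sensor can be designed [7]–[9]. When the plant itself carries the signal, constant-factor approximations are known for the vector counterexample [10] and for a scalar infinite-horizon problem [11]. Lu and Li [12] recently determined when affine policies are optimal in the original scalar two-stage problem. Zhu and Başar [13] solve a multistage version with signaling restricted to be linear. Communication through a controlled plant is studied in [14], [15]. We know of no earlier exact test for linear optimality in a multivariable, infinite-horizon problem of this kind.

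This paper studies the architecture of [1] in continuous time, with Gaussian noise in place of packet drops.

### Contributions of the Paper

All results use Assumption 1 below: local controllability, nonzero uplink gains, and a disturbance in every locally actuated direction.

1. We bound the cost of every strategy profile from below by a semidefinite program (Theorem 1).
2. For matched plants of any order, we give a necessary and sufficient condition for a stationary linear profile to be globally optimal. The condition remains sufficient without matching. When it holds, we give the optimal controllers (Theorem 2).
3. We show that the condition holds for all scalar plants, however unstable and however strongly coupled through the cost. It also holds for three classes of multivariable plants (Theorem 3).
4. For matched plants, we show that the program gives the exact optimal cost in the many-copy limit. This includes the cases in which the condition fails (Theorem 4).

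### A. Notation

We write $|x|_M^2=x^\top Mx$. The spectral radius of $M$ is $\rho(M)$, its pseudoinverse is $M^+$, and $\preceq$ is the semidefinite order. Relative entropy $\mathrm{KL}$ and mutual information $\mathsf I$ are measured in nats.

### B. Organization

Section II states the problem, and Section III derives the convex program. Section IV contains the exact results, which Section V interprets. Section VI gives an example and Section VII concludes. Proofs are in the Appendices.

## II. System Model and Problem Formulation

Plant $n\in\{1,\dots,N\}$ is driven by a local action $U^n$ and the remote action $U^0$:

$$dX^n_t=(A^{nn}X^n_t+B^{nn}U^n_t+B^{n0}U^0_t)\,dt+\sigma^n dW^n_t. \tag{1}$$

Each $\sigma^n$ has full column rank. We write the drift of the stacked state as $\mathbf AX+\mathbf BU$.

*Communication model.* Uplink $n$ delivers

$$dY^n_t=C^nX^n_t\,dt+dV^n_t,\qquad Y_0^n=0. \tag{2}$$

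The $W^n$ and $V^n$ are standard Brownian motions, and each $X^n_0$ is a nondegenerate centered Gaussian vector. All of these are independent. The downlinks give $Y=Y^{1:N}$ to every controller.

*Information structure and cost.* The remote controller has the filtration $\mathcal F^0_t$ generated by $Y_{0:t}$. Local controller $n$ also observes $X^n$. Since it knows both inputs of its plant, it can recover $W^n$. We therefore give it the filtration $\mathcal F^n_t$ generated by $(X^n_0,W^n_{0:t},Y_{0:t})$.

A strategy is a nonanticipative Borel functional of the controller's information. A profile of strategies is *admissible* if (1)–(2) have a solution, possibly weak, with $\mathbb E\int_0^T|U_t|^2dt<\infty$ for all $T$. The running cost $c(x,u)$ is a positive definite quadratic form, with blocks $R^{XX},R^{UX},R^{UU}$ and sub-blocks such as $R^{U^nX^n}$. It may couple all plants and all actions.

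**Problem 1.** Find the infimum $J^*$, over admissible profiles, of

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tc(X_t,U_t)\,dt .$$

**Assumption 1.** For every $n$, the pair $(A^{nn},B^{nn})$ is controllable, $C^n\ne0$, and the range of $\sigma^n$ contains the range of $B^{nn}$.

This assumption holds throughout. Let $\kappa^n>0$ be the largest number such that

$$\kappa^nB^{nn}(R^{U^nU^n})^{-1}(B^{nn})^\top\preceq\sigma^n(\sigma^n)^\top. \tag{3}$$

Plant $n$ is **matched** if (3) is an equality. This is the usual hypothesis of path-integral control [16]. Every scalar plant is matched. So is every plant, of any order, that has one local input and whose disturbance enters at that input.

A profile is **stationary linear** if $(X,U,Y)$ is a Gaussian process and each $\operatorname{cov}(X^n_t\mid\mathcal F^0_t)$ converges as $t\to\infty$. The definition places no bound on controller order.

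## III. Reduced Problem and Convex Program

### A. Reduction to one plant at a time

Let $P\succ0$ and $K$ be the Riccati solution and gain of the centralized regulator, so that

$$c(x,u)+2x^\top P(\mathbf Ax+\mathbf Bu)=|u-Kx|^2_{R^{UU}}. \tag{4}$$

The centralized cost is $J_c=\sum_n\operatorname{tr}(P^{nn}\sigma^n(\sigma^n)^\top)$.

Fix $n$. We drop it from $C,\sigma,\kappa,W,V$ and define

$$\begin{aligned}
&B=B^{nn},\qquad R=R^{U^nU^n},\qquad K^\circ=-R^{-1}(B^\top P^{nn}+R^{U^nX^n}),\\
&A=A^{nn}+BK^\circ,\qquad Q=R^{X^nX^n}+P^{nn}A^{nn}+(A^{nn})^\top P^{nn}-K^{\circ\top}RK^\circ,\\
&G=BR^{-1}B^\top,\qquad H=C^\top C,\qquad\Omega=\sigma\sigma^\top .
\end{aligned}$$

If $x$ and $u$ vanish outside their blocks $x^n$ and $u^n$, then both sides of (4) equal

$$|x^n|_Q^2+|u^n-K^\circ x^n|_R^2. \tag{5}$$

In particular, $Q\succeq0$.

**Problem 2.** Consider

$$d\eta=(A\eta+Bu)\,dt+\sigma dW,\qquad d\zeta=C\eta\,dt+dV,\qquad\eta_0=X_0^n .$$

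A *scheme* chooses $u$ causally from $(\eta_0,W,\zeta)$, and estimates $\tilde\eta,\tilde u$ causally from $\zeta$. Minimize the upper long-run average of $\mathbb E[\,|\eta-\tilde\eta|_Q^2+|u-\tilde u|_R^2\,]$.

We require schemes to have strong solutions with finite mean energy on bounded intervals. Between consecutive points of some discrete time grid, the estimates must also be Lipschitz in the path of $\zeta$, given the path up to the last grid point.

**Lemma 1.** *Schemes with costs $b^1,\dots,b^N$ yield an admissible profile with $J\le J_c+\sum_nb^n$.*

*Proof.* See Appendix B.

### B. Linear schemes

For a symmetric matrix $\Sigma$ and a matrix $S$, put

$$D(\Sigma,S)=A\Sigma+\Sigma A^\top+BS+S^\top B^\top+\Omega-\Sigma H\Sigma .$$

Call $(\Sigma,S)$ *feasible* if $\Sigma\succ0$ and $D\succeq0$. Call it *tight* if $\Sigma\succ0$ and $D=0$.

**Lemma 2.** *Let $(\Sigma,S)$ be tight. Put $\tilde K=S\Sigma^{-1}$, $F=A+B\tilde K$ and $\bar A=F-\Sigma H$. Then $\bar A$ is Hurwitz, and the linear scheme*

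$$u=\tilde K\eta,\quad\tilde\eta=\bar\eta,\quad\tilde u=\tilde K\bar\eta,\quad d\bar\eta=F\bar\eta\,dt+\Sigma C^\top(d\zeta-C\bar\eta\,dt),\quad\bar\eta_0=0 \tag{6}$$

*has cost $\operatorname{tr}(Q\Sigma)+\operatorname{tr}(RS\Sigma^{-1}S^\top)$. If every plant uses such a scheme, the profile of Lemma 1 is stationary linear.*

*Proof.* See Appendix B.

### C. The convex program

For plant $n$, define

$$j^n=\min_{(\Sigma,S)\text{ feasible}}f(\Sigma,S),\qquad f=\operatorname{tr}(Q\Sigma)+\operatorname{tr}(RS\Sigma^{-1}S^\top)+\kappa\operatorname{tr}(\Sigma^{-1}D). \tag{7}$$

With $\bar S=S+\kappa R^{-1}B^\top$, expanding $D$ gives

$$f=\operatorname{tr}((Q-\kappa H)\Sigma)+2\kappa\operatorname{tr}A+\operatorname{tr}(R\bar S\Sigma^{-1}\bar S^\top)+\kappa\operatorname{tr}((\Omega-\kappa G)\Sigma^{-1}). \tag{8}$$

By (3), $f$ is convex on $\{\Sigma\succ0\}$. The map $D$ is concave in the semidefinite order. Schur complements turn (7) into a semidefinite program.

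**Lemma 3.** *The feasible sublevel sets of $f$ are compact, so the minimum in (7) is attained. A feasible pair is a minimizer if and only if there is a symmetric $\Lambda$ with*

$$\begin{gathered}
\Pi:=\kappa\Sigma^{-1}-\Lambda\succeq0,\qquad\Pi D=0,\qquad S=-R^{-1}B^\top\Lambda\Sigma,\\
(A-\Sigma H)^\top\Lambda+\Lambda(A-\Sigma H)+Q-\Lambda G\Lambda=\kappa\Sigma^{-1}D\Sigma^{-1}.
\end{gathered}\tag{9}$$

*Proof.* See Appendix B.

**Theorem 1.** *Under Assumption 1, every admissible profile satisfies*

$$J\ge J_c+\sum_nj^n .$$

*If the profile is stationary linear and has finite cost, then there are tight pairs $(\Sigma^n,S^n)$ with $J\ge J_c+\sum_nf^n(\Sigma^n,S^n)$.*

*Proof.* See Appendix C.

## IV. Optimal Control Strategies

### A. The exact test

**Theorem 2.** *Under Assumption 1, consider the following statements.*

*(a) Some stationary linear profile is optimal among all admissible profiles.*

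*(b) For every plant, the equations*

$$\begin{aligned}
(A-G\Lambda)\Sigma+\Sigma(A-G\Lambda)^\top+\Omega-\Sigma H\Sigma&=0,\\
(A-\Sigma H)^\top\Lambda+\Lambda(A-\Sigma H)+Q-\Lambda G\Lambda&=0
\end{aligned}\tag{10}$$

*have a solution $\Sigma\succ0$, $\Lambda\succeq0$ with*

$$\rho(\Lambda\Sigma)\le\kappa. \tag{11}$$

*(c) For every plant, the program (7) has a tight minimizer.*

*Statements (b) and (c) are equivalent and imply (a). If all plants are matched, all three are equivalent.*

*When (b) holds, $J^*=J_c+\sum_n\operatorname{tr}\big(\Lambda^n(\Omega^n+\Sigma^nH^n\Sigma^n)\big)$. An optimal profile is given by $\tilde X_0=0$ and*

$$\begin{aligned}
(U^0_t,\bar U^1_t,\dots,\bar U^N_t)&=K\tilde X_t,\\
U^n_t&=\bar U^n_t-(R^{U^nU^n})^{-1}\big[(B^{nn})^\top(P^{nn}+\Lambda^n)+R^{U^nX^n}\big](X^n_t-\tilde X^n_t),\\
d\tilde X^n_t&=(A^{nn}\tilde X^n_t+B^{nn}\bar U^n_t+B^{n0}U^0_t)\,dt+\Sigma^n(C^n)^\top(dY^n_t-C^n\tilde X^n_tdt).
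\end{aligned}\tag{12}$$

*Proof.* See Appendix E.

The controllers (12) have the form found in [1]. The centralized gain acts on a common estimate, and each local controller corrects for its own estimation error. The difference is that the filter and the correction must now be designed together.

### B. Special cases

**Theorem 3.** *Under Assumption 1, statements (a)–(c) hold if each plant satisfies at least one of the following:*

1. *its state is scalar;*
2. *$Q\preceq\kappa H$;*
3. *it is matched and $Q\succeq\kappa H$;*
4. *it is matched, $\Omega\succ0$, $R^{U^nX^n}=0$, and $\Omega^{-1}A^{nn}$ is symmetric negative semidefinite.*

*Proof.* See Appendix F.

For a matched plant, the test can thus fail only if $Q-\kappa H$ is indefinite. Case 4 covers fully actuated, matched integrators and diffusive networks, with any nonzero uplink matrix.

**Remark 1.** For a scalar plant, eliminating $S$ gives

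$$j^n=\min_{\Sigma>0}\Big\{(Q-\kappa H)\Sigma+2\kappa A+\frac{(2A\Sigma-\Omega-H\Sigma^2)^2}{4G\Sigma}\Big\}.$$

If $A>\sqrt{\Omega H}$, the numerator has two positive roots $\Sigma_-<\Sigma_+$. The optimal variance is at least $\Sigma_+$ when $Q<\kappa H$ and at most $\Sigma_-$ when $Q>\kappa H$. The optimal design therefore jumps at $Q=\kappa H$, although it is linear on both sides.

### C. The optimal cost for many copies

Replace every plant and uplink by $m$ independent copies, and add the $m$ costs. Local controller $n$ observes and drives all copies of plant $n$. This is Problem 1 with each matrix block $M$ replaced by $I_m\otimes M$, the analogue of the vector problem in [10]. Let $J_m^*$ be its optimal cost.

**Theorem 4.** *If Assumption 1 holds and all plants are matched, then*

$$\lim_{m\to\infty}\frac{J^*_m}{m}=J_c+\sum_nj^n .$$

*Proof.* See Appendix G.

## V. Discussion

### A. The price of signaling

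Write $D=\Sigma\tilde C^\top\tilde C\Sigma$. The definition of $D$ then becomes the Kalman filter equation for a plant with a second uplink $\tilde C$. That uplink would carry $\frac12\operatorname{tr}(\Sigma^{-1}D)$ nats per unit time.

Theorem 1 says that nonlinear signaling never does better than renting such an uplink at $2\kappa$ per nat. Theorem 4 says that, for many copies of a matched plant, it does exactly as well. Condition (11) says that no additional measurement is worth this price. It has the same form as the coupling condition of $H_\infty$ control [17].

### B. Origins of the arguments

The reduction in Section III-A follows [1] and [5]. The lower bound rests on an entropy balance of the kind found in data-rate theorems [18] and in [19]. We apply it to the plant under every fictitious feedback gain at once. Pricing information in a semidefinite program is familiar from [9], where that price is part of the problem statement.

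The necessity proof uses rare, strong pulses, as in capacity per unit cost [20]. Theorem 4 combines superposition coding [21] with Föllmer's drift [22], which plays a role similar to the likelihood encoder of [23].

## VI. An Example

Take $N=1$, $B=R=\sigma=C=I_2$, so that $\kappa=1$, and

$$A=\begin{bmatrix}1/2&1\\-1&2\end{bmatrix},\qquad Q=\begin{bmatrix}3/4&1/2\\1/2&1\end{bmatrix}.$$

These data arise from Problem 1 with no cross weights and

$$A^{11}=A+\tfrac1{10}I,\quad B^{10}=I,\quad R^{U^0U^0}=\tfrac1{100}Q^{-1},\quad R^{XX}=\begin{bmatrix}0.64&0.5\\0.5&0.59\end{bmatrix},$$

for which $P=I/10$. Put $\bar K=(S+I)\Sigma^{-1}$ and $\Pi=\operatorname{diag}(1/2,0)$. By (8),

$$f=5+\operatorname{tr}\big((\bar K-\Pi)\Sigma(\bar K-\Pi)^\top\big)+\operatorname{tr}\big(\Pi(\Sigma-I)^2\big)+\operatorname{tr}(\Pi D).$$

A feasible pair with $f=5$ must have $\bar K=\Pi$, $\Sigma=\operatorname{diag}(1,s)$ and $D_{11}=0$. Since $D\succeq0$, this forces $D_{12}=s-1=0$. The resulting pair is feasible, with $D=\operatorname{diag}(0,2)$.

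The unique minimizer is therefore not tight. By Theorem 2, no stationary linear profile is optimal. By Theorem 4, the optimal cost per copy tends to $J_c+5=5.2$.

## VII. Conclusion

For matched continuous-time plants with Gaussian uplinks, one convex program per plant decides whether a stationary linear profile is optimal. It supplies that profile when one exists, and it gives the many-copy optimal cost in all cases.

Three questions are not settled here. For unmatched plants, our test is only shown to be sufficient. When the test fails, we have not determined the single-copy optimal cost. Finally, the necessity statement does not cover linear profiles whose error covariances fail to converge.

## Appendix A: Preliminary Results

We use four standard facts. In the first three, $d\omega=b\,dt+d\beta$ on $[0,T]$ with $\omega_0=0$. Here $\beta$ is a Brownian motion, $b$ is adapted with $\mathbb E\int|b|^2<\infty$, and $\xi$ is a random vector known at time $0$. Hats denote conditional means given $(\xi,\omega_{0:t})$.

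**(F1)** ([22], [24, Ch. 7], [25].) The process $\omega-\int\hat b\,dt$ is a Brownian motion in the filtration of $(\xi,\omega)$. Relative to $\operatorname{law}(\xi)\otimes\text{Wiener}$, the law of $(\xi,\omega)$ has density $\exp(\int\hat b^\top d\omega-\frac12\int|\hat b|^2)$, read as zero where the energy is infinite. Its relative entropy is $\frac12\mathbb E\int|\hat b|^2\le\frac12\mathbb E\int|b|^2$.

**(F2)** ([24, Ch. 8].) Let $dX=a\,dt+\sigma dW$, with $X_0$ and $a$ square integrable and $W$ a Brownian motion independent of $\beta$. Then

$$d\hat X=\hat a\,dt+\operatorname{cov}(X_t,b_t\mid\xi,\omega_{0:t})\,(d\omega-\hat b\,dt).$$

**(F3)** ([26].) If $\xi$ is constant and $b$ is independent of $\beta$, then $\mathsf I(b;\omega)=\frac12\mathbb E\int|b-\hat b|^2$.

**(F4)** ([27, Ch. 9].) Let $(M,\sigma)$ be controllable, and let a symmetric $Z$ satisfy $M^\top Z+ZM-Z\Omega Z-H\succeq0$. Then the corresponding equation has a symmetric solution $Z_+\succeq Z$ for which the spectrum of $M-\Omega Z_+$ lies in the closed left half-plane.

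**Claim 1.** *Under any admissible profile, the pairs $(X^n_0,W^n_{0:t})$, $n=1,\dots,N$, are conditionally independent given $\mathcal F^0_t$.*

*Proof.* By (1), $X^n$ is a nonanticipative functional of $(X^n_0,W^n,Y)$. Consider the reference measure under which $Y$ is a Brownian motion independent of all the pairs. By (F1), the true law has density

$$\prod_n\exp\Big(\int_0^t(C^nX^n)^\top dY^n-\tfrac12\int_0^t|C^nX^n|^2\Big).$$

For fixed $Y$, factor $n$ depends only on pair $n$. ∎

**Claim 2.** *Suppose $\Sigma\succeq0$ and $D(\Sigma,S)\succeq0$. If $Sp=0$ and $\sigma^\top p=0$ for all $p\in\ker\Sigma$, then $\Sigma\succ0$.*

*Proof.* For such $p$ we have $B^\top p=0$ and $p^\top Dp=0$. Hence $0=Dp=\Sigma A^\top p$. So $\ker\Sigma$ is an $A^\top$-invariant subspace of $\ker B^\top$. It is zero because $(A,B)$ is controllable. ∎

Finally, Itô's formula and (4) give

$$\mathbb E\int_0^Tc\,dt=\mathbb E|X_0|_P^2-\mathbb E|X_T|_P^2+TJ_c+\mathbb E\int_0^T|U-KX|^2_{R^{UU}}dt. \tag{13}$$

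## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Adding deterministic functions to the estimates, we may center $\eta-\tilde\eta$ and $u-\tilde u$ without raising their cost. Define $\chi^n_0=0$ and

$$\begin{gathered}
\tilde X^n=\chi^n+\tilde\eta^n,\qquad(U^0,\bar U^{1:N})=K\tilde X,\\
\dot\chi^n=A^{nn}\chi^n+B(\bar U^n-K^\circ\tilde\eta^n-\tilde u^n)+B^{n0}U^0,\\
U^n=\bar U^n+K^\circ(\eta^n-\tilde\eta^n)+u^n-\tilde u^n .
\end{gathered}$$

Then $X^n=\eta^n+\chi^n$ and $Y^n=\zeta^n+\int C^n\chi^n dt$ solve (1)–(2). Given $Y$, the equations for $(\chi,\zeta)$ are Lipschitz on each grid interval, so they determine $(\chi,\zeta)$ causally. The profile is therefore admissible.

The vector $U-KX$ is a sum of $N$ independent centered terms. By (5), term $n$ has squared $R^{UU}$-norm $|\eta^n-\tilde\eta^n|^2_Q+|u^n-\tilde u^n|_R^2$. Now apply (13). ∎

*Proof of Lemma 2.* The equation $D=0$ reads

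$$\bar A\Sigma+\Sigma\bar A^\top+\Omega+\Sigma H\Sigma=0. \tag{14}$$

Suppose $\bar A^\top p=\lambda p$ with $\operatorname{Re}\lambda\ge0$. Then (14) gives $\sigma^\top p=0$ and $C\Sigma p=0$. Hence $B^\top p=0$ and $A^\top p=\lambda p$, so $p=0$. Thus $\bar A$ is Hurwitz.

The error $\varepsilon=\eta-\bar\eta$ obeys $d\varepsilon=\bar A\varepsilon\,dt+\sigma dW-\Sigma C^\top dV$. Its covariance tends to $\Sigma$ by (14), which gives the cost.

The resulting profile is Gaussian, and $\operatorname{cov}(X^n_t\mid\mathcal F_t^0)=\operatorname{cov}(\eta_t\mid\zeta_{0:t})$. This Kalman covariance converges because $(F,\sigma)$ is controllable and $(C,F)$ is detectable. ∎

*Proof of Lemma 3.* Let $c_{\min}>0$ be the least eigenvalue of $c$. Take expectations in (4)–(5) with $x^n\sim\mathcal N(0,\Sigma)$ and $u^n=(K^\circ+S\Sigma^{-1})x^n$. For feasible pairs this gives

$$f\ge c_{\min}\operatorname{tr}\Sigma+\operatorname{tr}\big(P^{nn}(D+\Sigma H\Sigma-\Omega)\big)\ge c_{\min}\operatorname{tr}\Sigma-\operatorname{tr}(P^{nn}\Omega). \tag{15}$$

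On a sublevel set, $\Sigma$, $\operatorname{tr}(S\Sigma^{-1}S^\top)$ and $S$ are therefore bounded. So are the last two terms of (8). The triangle inequality then bounds $\operatorname{tr}(G\Sigma^{-1})$, and hence $\operatorname{tr}(\Omega\Sigma^{-1})$. We have

$$|Sp|^2\le\operatorname{tr}(S\Sigma^{-1}S^\top)\,|p|^2_\Sigma,\qquad|\sigma^\top p|^2\le\operatorname{tr}(\Omega\Sigma^{-1})\,|p|_\Sigma^2 .$$

Claim 2 thus applies to every limit point, which proves compactness.

Next choose $K_1$ so that $F_1=A+BK_1$ has its spectrum in the open right half-plane. Let $\Sigma_1\succ0$ solve $F_1\Sigma_1+\Sigma_1F_1^\top=I$. Then $D(\delta\Sigma_1,\delta K_1\Sigma_1)\succ0$ for small $\delta>0$, so Slater's condition holds.

A feasible $(\Sigma_*,S_*)$ is therefore optimal exactly when it is a stationary point of $f-\operatorname{tr}(\Pi D)$ for some $\Pi\succeq0$ with $\Pi D(\Sigma_*,S_*)=0$. With $\Lambda=\kappa\Sigma_*^{-1}-\Pi$, this function equals

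$$\operatorname{tr}(Q\Sigma)+\operatorname{tr}(RS\Sigma^{-1}S^\top)+\operatorname{tr}(\Lambda D)+\kappa\operatorname{tr}\big((\Sigma^{-1}-\Sigma_*^{-1})D\big).$$

Setting its derivatives in $S$ and $\Sigma$ to zero at $(\Sigma_*,S_*)$ gives (9). ∎

## Appendix C: Proof of Theorem 1

Assume $J<\infty$. Hats now denote conditional means given $\mathcal F^0_t$. For plant $n$, put

$$e=X^n-\hat X^n,\qquad q=U^n-\hat U^n-K^\circ e,\qquad\Gamma_t=\operatorname{cov}(X^n_t\mid\mathcal F^0_t).$$

Since $c$ is positive definite, there are times $T_k\to\infty$ at which $\mathbb E|X_{T_k}|^2$ stays bounded. Pass to a subsequence along which the time-averaged second moments of $(e,q)$ converge for every plant. Denote these limits by $\overline{\mathbb E}$, and set $\Sigma=\overline{\mathbb E}[ee^\top]$ and $S=\overline{\mathbb E}[qe^\top]$.

By Claim 1, $U-KX$ is an orthogonal sum of its conditional mean and one term for each plant. Hence (5) and (13) give

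$$J\ge J_c+\sum_n\overline{\mathbb E}\big[\,|e|_Q^2+|q|_R^2\,\big]. \tag{16}$$

**Step 1: the covariance constraint.** By (F2) and Claim 1,

$$de=(Ae+Bq)\,dt+\sigma dW-dM,\qquad dM=\Gamma_tC^\top(dY^n-C\hat X^n dt).$$

Subtracting the second-moment equations of $X^n$ and $\hat X^n$ gives

$$\tfrac d{dt}\mathbb E[ee^\top]=\mathbb E\big[(Ae+Bq)e^\top+e(Ae+Bq)^\top\big]+\Omega-\mathbb E[\Gamma_tH\Gamma_t].$$

Average over $[0,T_k]$. Since $\Gamma\mapsto\Gamma H\Gamma$ is matrix convex, we obtain $D(\Sigma,S)\succeq0$. For a stationary linear profile, $\Gamma_t$ is deterministic and tends to $\Sigma$, so $D=0$.

**Step 2: a relative entropy bound.** Put $v=\sigma^+Bq$ and $\omega=W+\int v\,dt$. Then

$$e_t=X_0^n+\int_0^tAe\,ds+\sigma\omega_t-M_t, \tag{17}$$

where $M$ is a functional of $Y$. Let $\mu$ be the law of $(X^n_0,\omega,Y)$ on $[0,T]$, and let $\nu=\operatorname{law}(X_0^n)\otimes\text{Wiener}\otimes\operatorname{law}(Y)$.

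In the filtration $\mathcal F^n$, the drifts of $\omega$ and $Y^n$ are $v$ and $CX^n$. By Claim 1, the drift of $Y^l$ for $l\ne n$ is $C^l\hat X^l$. By (F1), the relative entropy of $\mu$ with respect to $\operatorname{law}(X_0^n)\otimes\text{Wiener}\otimes\text{Wiener}$ is at most

$$\tfrac12\mathbb E\int_0^T\Big(|v|^2+|CX^n|^2+\sum_{l\ne n}|C^l\hat X^l|^2\Big)dt .$$

That of $\operatorname{law}(Y)$ with respect to Wiener measure is exactly $\frac12\mathbb E\int\sum_l|C^l\hat X^l|^2$. The chain rule yields

$$\mathrm{KL}(\mu\,\|\,\nu)\le\tfrac12\mathbb E\int_0^T(|v|^2+|Ce|^2)\,dt. \tag{18}$$

**Step 3: a family of data-rate inequalities.** Let $g$ be the density of $X_0^n$. For any matrix $\Xi$ of the size of $\sigma^\top$, and with $e$ given by (17), define

$$\mathcal L=\exp\Big(\int_0^T(\Xi e)^\top d\omega-\tfrac12\int_0^T|\Xi e|^2dt\Big)\,\exp\big(T\operatorname{tr}(A+\sigma\Xi)\big)\,\frac{g(e_T)}{g(X_0^n)} .$$

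We claim that $\mathbb E_\nu\mathcal L=1$. Condition on $Y$ and on $X^n_0=x$. The first factor is a Girsanov density for a drift of linear growth. Under the tilted measure,

$$e_T=\exp(T(A+\sigma\Xi))\,x+z,$$

where the law of $z$ does not depend on $x$. The integral of $g(e_T)$ over $x$ is then $\exp(-T\operatorname{tr}(A+\sigma\Xi))$, which proves the claim.

Jensen's inequality now gives $\mathbb E_\mu\log\mathcal L\le\mathrm{KL}(\mu\|\nu)$. The stochastic integral has the same version under both measures, because $\mu\ll\nu$. Using $d\omega=v\,dt+dW$ and (18), we get

$$\mathbb E\int_0^T(|v-\Xi e|^2+|Ce|^2)\,dt\ge2T\operatorname{tr}(A+\sigma\Xi)+2\,\mathbb E\log\frac{g(e_T)}{g(X_0^n)} .$$

The last term is bounded along $T_k$. Therefore

$$\overline{\mathbb E}|v-\Xi e|^2+\operatorname{tr}(H\Sigma)\ge2\operatorname{tr}(A+\sigma\Xi)\qquad\text{for every }\Xi. \tag{19}$$

**Step 4: the choice of $\Xi$.** If $\Sigma p=0$, then $Sp=0$. Taking $\Xi=a\sigma^\top pp^\top$ in (19) and letting $a\to\infty$ gives $\sigma^\top p=0$. By Claim 2, $\Sigma\succ0$.

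Let $r=q-S\Sigma^{-1}e$, so that $\overline{\mathbb E}[re^\top]=0$. With $\Xi=(\sigma^+BS+\sigma^\top)\Sigma^{-1}$, inequality (19) becomes

$$\overline{\mathbb E}|\sigma^+Br|^2\ge2\operatorname{tr}(A+BS\Sigma^{-1})+\operatorname{tr}(\Omega\Sigma^{-1})-\operatorname{tr}(H\Sigma)=\operatorname{tr}(\Sigma^{-1}D).$$

By (3), $|r|_R^2\ge\kappa|\sigma^+Br|^2$. Hence $\overline{\mathbb E}[\,|e|_Q^2+|q|_R^2\,]\ge f(\Sigma,S)$. Together with (16) and Step 1, this proves both assertions. ∎

## Appendix D: Perturbations of a Linear Scheme

This setup is used in Appendices E and G. Fix a matched plant and a tight pair, with the notation of Lemma 2. The matrix $\Theta=\kappa R^{-1}B^\top(\sigma^+)^\top$ satisfies

$$B\Theta=\sigma,\qquad\Theta^\top R\Theta=\kappa I,\qquad\Theta\sigma^\top=\kappa R^{-1}B^\top .$$

By (14),

$$\hat A:=\bar A+\Omega\Sigma^{-1}=-\Sigma F^\top\Sigma^{-1}. \tag{20}$$

Keep the filter $\bar\eta$ of (6) running, but use

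$$u=\tilde K\eta+\Theta v,\qquad\tilde\eta=\bar\eta+\tilde x,\qquad\tilde u=\tilde K\tilde\eta+\Theta\tilde s .$$

The local controller chooses $v$. The corrections $\tilde x,\tilde s$ are computed from $d\tilde V=d\zeta-C\bar\eta\,dt$. The error $\varepsilon=\eta-\bar\eta$ satisfies

$$d\varepsilon=\bar A\varepsilon\,dt+\sigma(v\,dt+dW)-\Sigma C^\top dV,\qquad d\tilde V=C\varepsilon\,dt+dV. \tag{21}$$

The running cost is $\ell(\varepsilon-\tilde x,v-\tilde s)$, where

$$\ell(x,s)=|x|_Q^2+|\tilde Kx+\Theta s|_R^2 .$$

Let $(\varepsilon^\circ,\tilde V^\circ)$ solve (21) with $v=0$. If $\varepsilon^\circ$ starts with law $\mathcal N(0,\Sigma)$, it is the error of a stationary Kalman filter. Then $\tilde V^\circ$ is a Brownian motion, and $\varepsilon^\circ_t\sim\mathcal N(0,\Sigma)$ is independent of $\tilde V^\circ$ up to time $t$.

Our perturbations repeat one *episode* of fixed length. Each episode uses only its initial error and its own noise increments, and it leaves the law of the final error unchanged. The initial errors of successive episodes are therefore Gaussian, with covariances tending to $\Sigma$. The conditional cost of an episode grows at most quadratically in its initial error. By dominated convergence, the long-run cost can be computed from one episode started with $\varepsilon\sim\mathcal N(0,\Sigma)$. We call the expected cost of this episode minus that of the linear scheme its *excess*.

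## Appendix E: Proof of Theorem 2

When $D=0$, conditions (9) reduce to (10) together with $\Lambda\preceq\kappa\Sigma^{-1}$. The second equation of (10) reads $\bar A^\top\Lambda+\Lambda\bar A+Q+\Lambda G\Lambda=0$, so $\Lambda\succeq0$ by Lemma 2. Thus (b) and (c) are equivalent.

Lemmas 1 and 2 and Theorem 1 show that (c) implies (a). Substituting (6) into the construction of Lemma 1 gives (12). The last Lyapunov equation and (14) give the formula for $J^*$.

Now assume (a), with all plants matched. By Theorem 1, there are tight pairs with $J^*\ge J_c+\sum_nf^n(\Sigma^n,S^n)$. By Lemmas 1 and 2, each of the corresponding linear schemes is optimal in Problem 2. Fix one of them.

**Step 1: the Riccati equations.** Let $\Lambda\succeq0$ solve $\bar A^\top\Lambda+\Lambda\bar A+Q+\tilde K^\top R\tilde K=0$. Vary $\tilde K$ in (6), including its occurrence in $F$, while holding the filter gain $\Sigma C^\top$ fixed. The gradient of the cost is $2(R\tilde K+B^\top\Lambda)\Sigma$. It must vanish, so $\tilde K=-R^{-1}B^\top\Lambda$ and (10) holds.

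Along any solution of $\dot x=\bar Ax+\sigma s$, we then have

$$\tfrac d{dt}|x|^2_\Lambda=\kappa|s|^2-\ell(x,s),\qquad\tfrac d{dt}|x|^2_{\Sigma^{-1}}=|s|^2-|s-\sigma^\top\Sigma^{-1}x|^2-|Cx|^2. \tag{22}$$

Suppose (11) fails, and choose $y$ with $|y|^2_\Lambda>\kappa|y|^2_{\Sigma^{-1}}$. We will construct an episode with negative excess.

**Step 2: a profitable and detectable path.** We claim that some solution on an interval $[-\tau,0]$ satisfies

$$x_0=y,\qquad\kappa\int_{-\tau}^0|s|^2<|y|_\Lambda^2,\qquad|x_{-\tau}|^2_{\Sigma^{-1}}<\gamma:=\int_{-\tau}^0|Cx|^2. \tag{23}$$

Solve backward from $y$ with $s=\sigma^\top\Sigma^{-1}x+w$, where $w$ is supported on $[-1,0]$.

The matrix $C$ does not vanish on the reachable subspace of $(\bar A,\sigma)$. Otherwise that subspace would be $F$-invariant, hence the whole space, and $C$ would be zero. We can therefore choose an arbitrarily small $w$ for which $Cx\not\equiv0$.

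Put $\psi(t)=\int_t^0|Cx|^2-|x_t|^2_{\Sigma^{-1}}$. By (22),

$$\int_t^0|s|^2=|y|^2_{\Sigma^{-1}}+\psi(t)+\int_t^0|w|^2. \tag{24}$$

Suppose $\psi\le0$ everywhere. Then $s\in L^2(-\infty,0)$. For $t<-1$, (20) shows that $p=\Sigma^{-1}x$ obeys $\dot p=-F^\top p$, with $s=\sigma^\top p$. Since $(F,\sigma)$ is controllable, $|p_t|^2$ is at most a constant times $\int_{t-1}^t|s|^2$. Hence $x_t\to0$ as $t\to-\infty$, and $\psi(t)$ tends to a positive limit. This is a contradiction.

Since $\psi$ is continuous and $\psi(0)<0$, it takes arbitrarily small positive values. Equation (24) now gives (23).

**Step 3: a rare pulse.** Let $x^\circ_t=\exp((t+\tau)\bar A)\,x_{-\tau}$. The difference $x_0-x_0^\circ$ is reachable, so we can extend $s$ to $[0,1]$ in such a way that $x_1=x_1^\circ$. Put $s=0$ afterward. By (22) and (23), for large $\tau_1>1$,

$$\int_{-\tau}^0\ell(x,s)-\int_{-\tau}^{\tau_1}\ell(x^\circ,0)=\kappa\int_{-\tau}^0|s|^2-|y|^2_\Lambda+|x^\circ_{\tau_1}|^2_\Lambda=:-b<0 .$$

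Choose $\theta\in(0,1)$ with $\theta^2\gamma>|x_{-\tau}|^2_{\Sigma^{-1}}$. For a large amplitude $a$, define an episode on $[-\tau,\tau_1]$ as follows.

- On the event $E=\{|\varepsilon_{-\tau}-ax_{-\tau}|\le1\}$, the local controller uses $v=as$. Otherwise it uses $v=0$.
- At time $0$, the remote controller raises an alarm if $\int_{-\tau}^0(Cx)^\top d\tilde V\ge\theta a\gamma$. After an alarm it uses $(\tilde x,\tilde s)=a(x,s)$. In all other cases the corrections are zero.

In every case $\varepsilon_{\tau_1}=\varepsilon^\circ_{\tau_1}$. Moreover,

$$\mathbb P(E)=\exp\big(-\tfrac12a^2|x_{-\tau}|^2_{\Sigma^{-1}}+O(a)\big).$$

Outside $E$, the cost changes only after an alarm. The test statistic there equals the one computed from $\tilde V^\circ$. The latter is $\mathcal N(0,\gamma)$ and independent of $\varepsilon^\circ_t$ for $t\ge0$. This part of the excess is therefore at most $O(a^2e^{-\theta^2a^2\gamma/2})=o(\mathbb P(E))$.

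On $E$, we have $\varepsilon=ax+z$ and $\varepsilon^\circ=ax^\circ+z$, where the conditional second moments of $z$ are bounded uniformly in $a$. The statistic is $a\gamma+O(1)$ in conditional mean square, so the conditional probability of an alarm tends to one. The conditional excess is $a^2(-b+o(1))$.

The total excess is negative for large $a$. This contradicts the optimality of the linear scheme, so (11) holds. ∎

## Appendix F: Proof of Theorem 3

Take a minimizer, with $\Lambda$ and $\Pi$ as in (9). If $\Pi\succ0$, then $D=0$. By (9),

$$D=(A-G\Lambda)\Sigma+\Sigma(A-G\Lambda)^\top+\Omega-\Sigma H\Sigma. \tag{25}$$

*Cases 2 and 3.* Let $\Pi p=0$ and $w=\Sigma^{-1}p$, so that $\Lambda p=\kappa w$. Evaluate the last equation of (9) at $p$, and evaluate (25) at $w$:

$$\begin{aligned}
\kappa\,w^\top Dw&=2\kappa w^\top Ap-2\kappa p^\top Hp+p^\top Qp-\kappa^2w^\top Gw,\\
w^\top Dw&=2w^\top Ap-2\kappa w^\top Gw+w^\top\Omega w-p^\top Hp .
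\end{aligned}$$

It follows that

$$p^\top(Q-\kappa H)p=\kappa\,w^\top(\Omega-\kappa G)w .$$

The right side is nonnegative, and it is zero for a matched plant. So $p=0$ if $Q\prec\kappa H$, or if the plant is matched and $Q\succ\kappa H$.

For the semidefinite cases, replace $Q$ by $Q-\delta I$ or $Q+\delta I$, respectively. By (15), for small $\delta$ the perturbed programs have minimizers in one common sublevel set of $f$. The optimality conditions did not use the sign of $Q$, so these minimizers are tight. Any limit point as $\delta\to0$ is a tight minimizer of $f$.

*Case 1.* A scalar plant is matched, so it falls under case 2 or case 3.

*Case 4.* Here $G^{-1}A=G^{-1}A^{nn}-P^{nn}$ is symmetric negative semidefinite. Put $\Lambda_1=\Lambda-G^{-1}A\succeq\Lambda$. From (25) and $D\succeq0$,

$$G\Lambda_1\Sigma+\Sigma\Lambda_1G\preceq\kappa G .$$

The eigenvalues of $\Lambda_1\Sigma$ are real. Testing this inequality on an eigenvector shows that each is at most $\kappa/2$. Hence $\Lambda\preceq\frac\kappa2\Sigma^{-1}$, and $\Pi\succ0$. ∎

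## Appendix G: Proof of Theorem 4

The program for $m$ copies is convex and invariant under signed permutations of the copies. Averaging over this group gives a minimizer of the form $(I_m\otimes\Sigma,I_m\otimes S)$. Its value is therefore $mj^n$, and Theorem 1 gives the lower bound.

For the upper bound, fix a plant and a feasible pair $(\Sigma,S)$. By Lemma 1, it suffices to find schemes for $m$ copies whose cost per copy is asymptotically at most $f(\Sigma,S)$.

**Step 1: a linear base scheme.** Put $\bar K=\bar S\Sigma^{-1}$ and $M=A+B\bar K$. Since the plant is matched,

$$D=M\Sigma+\Sigma M^\top-\Omega-\Sigma H\Sigma .$$

Apply (F4) with $Z=\Sigma^{-1}$. Set $\Sigma_0=Z_+^{-1}\preceq\Sigma$ and $S_0=\bar K\Sigma_0-\kappa R^{-1}B^\top$. Then $(\Sigma_0,S_0)$ is tight. We use the notation of Appendix D for this pair.

Here $F=M-\Omega\Sigma_0^{-1}$ has its spectrum in the closed left half-plane. By (20), $\hat A=M-\Sigma_0H$ has its spectrum in the closed right half-plane. An uncontrollable mode of $(\bar A,\sigma)$ would be an eigenvalue of both $\bar A$ and $\hat A$. Since $\bar A$ is Hurwitz, $(\bar A,\sigma)$ is controllable.

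Let $\Delta=\Sigma-\Sigma_0\succeq0$ and $\bar Q=Q+\bar K^\top R\bar K$. Direct substitution, using (8) for the second identity, gives

$$\begin{gathered}
\hat A\Delta+\Delta\hat A^\top-\Delta H\Delta=D\succeq0,\\
f(\Sigma,S)-f(\Sigma_0,S_0)=\operatorname{tr}((\bar Q-\kappa H)\Delta),\qquad\ell(x,\sigma^\top\Sigma_0^{-1}x)=|x|^2_{\bar Q}.
\end{gathered}\tag{26}$$

**Step 2: imitating a message refunds $2\kappa$ per nat.** This step applies to any number of copies. Let $i$ be uniform on a finite set. To each value attach a bounded solution $(x(i),s(i))$ of $\dot x=\bar Ax+\sigma s$, with $x(i)$ vanishing at both ends of the episode. For the channel

$$d\omega=s_t(i)\,dt+d\beta, \tag{27}$$

let $\hat s_t(\omega)$ be the causal posterior mean of $s_t(i)$.

The local controller holds no message. Instead, it solves $d\omega=\hat s_t(\omega)\,dt+dW$ and applies $v=\hat s$. In terms of the finitely many log-likelihoods, this is a Lipschitz equation, so it has a unique strong solution. By (F1), the solution has the same law as (27).

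The cost is a functional of $\omega$, $V$ and the initial error. We may therefore compute it as if (27) held, with $i$, $\beta$, $V$ and the initial error independent. Then

$$\varepsilon=\varepsilon^\circ+x(i),\qquad d\tilde V=Cx(i)\,dt+d\tilde V^\circ,$$

where $\varepsilon^\circ$ is now driven by $\beta$. Orthogonality of the estimation error $s(i)-\hat s$ gives

$$\mathbb E\,\ell(\varepsilon-\tilde x,\hat s-\tilde s)=\mathbb E\,\ell(\varepsilon-\tilde x,s(i)-\tilde s)-\kappa\,\mathbb E|s(i)-\hat s|^2 .$$

Also, $\varepsilon^\circ_t$ is centered and independent of $i$ and the past of $\tilde V$, jointly. With (F3), we obtain

$$\text{excess}=\mathbb E\int\ell\big(x(i)-\tilde x,\,s(i)-\tilde s\big)\,dt-2\kappa\,\mathsf I(i;\omega). \tag{28}$$

By data processing, $\mathsf I(i;\omega)\ge\mathsf I(i;\tilde V)$.

**Step 3: a Gaussian model for one copy.** Fix $h>0$ and an integer $k$. The episode is $[-1,kh+1]$. For a vector $z$, put

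$$x_t(z)=e^{\hat At}z,\qquad s_t(z)=\sigma^\top\Sigma_0^{-1}x_t(z),\qquad0\le t\le kh .$$

By controllability, extend this solution, linearly in $z$, so that $x$ vanishes at both ends. The extension to $[-1,0]$ can be chosen independently of $h$ and $k$.

Let $Z\sim\mathcal N(0,\Delta)$ be observed through $d\tilde V=Cx_t(Z)\,dt+d\tilde V^\circ$ on $[0,kh]$. Let $\Delta(t)$ solve

$$\dot\Delta(t)=\hat A\Delta(t)+\Delta(t)\hat A^\top-\Delta(t)H\Delta(t),\qquad\Delta(0)=\Delta .$$

The derivative $\dot\Delta(t)$ satisfies a homogeneous Lyapunov differential equation with initial value $D\succeq0$. Hence $\Delta(h)\succeq\Delta$, and some linear Gaussian measurement reduces the covariance $\Delta(h)$ exactly to $\Delta$.

For $1\le j<k$, let $\xi_j$ be such a measurement of $x_{jh}(Z)$, with independent noise. Let $\xi_k=Z$. Let $Z^\circ_t$ be the conditional mean of $Z$ given $\tilde V_{0:t}$ and those $\xi_j$ with $jh\le t$. Thus $Z^\circ_t=0$ for $t<0$, and $Z_t^\circ=Z$ for $t\ge kh$. For $jh\le t<(j+1)h\le kh$, the covariance of $x_t(Z-Z_t^\circ)$ is $\Delta(t-jh)$. By (26),

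$$\mathbb E\int\ell\big(x_t(Z-Z^\circ_t),s_t(Z-Z^\circ_t)\big)\,dt=c_0+k\int_0^h\operatorname{tr}(\bar Q\Delta(t))\,dt, \tag{29}$$

where $c_0$ does not depend on $h$ or $k$.

Define

$$r_j=\mathsf I(\xi_j;\tilde V_{0:jh}\mid\xi_{1:j-1}),\qquad a_j=\mathsf I(Z;\tilde V_{0:jh}\mid\xi_{1:j}).$$

The $\xi_j$ are independent of $\tilde V$ given $Z$. Expanding $\mathsf I(Z;\tilde V_{0:jh}\mid\xi_{1:j-1})$ in two ways and using (F3) gives

$$r_j+a_j=a_{j-1}+\tfrac12\int_0^h\operatorname{tr}(H\Delta(t))\,dt .$$

Since $a_0=a_k=0$,

$$\sum_{j=1}^kr_j=\frac k2\int_0^h\operatorname{tr}(H\Delta(t))\,dt. \tag{30}$$

**Step 4: coding across the copies.** Fix $\delta>0$. Let $i=(i_1,\dots,i_k)$, where $i_j$ takes $\lceil e^{m(r_j-\delta)}\rceil$ values. For each prefix $i_{1:j}$, draw a codeword $\xi_j(i_{1:j})$. Its $m$ components are independent, each drawn from the conditional law of $\xi_j$ given the corresponding components of its ancestors. Put $Z(i)=\xi_k(i)$, and use the waveforms $x(Z(i))$ and $s(Z(i))$ in Step 2. Averaged over the codebook, the selected codewords and $\tilde V$ form $m$ independent copies of the model of Step 3.

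At time $jh$, the remote controller decodes $i_j$. It looks for the unique child of the decoded prefix whose conditional information density with $\tilde V_{0:jh}$ exceeds $m(r_j-\delta/2)$.

The true child passes this test with probability tending to one, by the law of large numbers. Any other child of the true prefix is conditionally independent of $\tilde V$ given its ancestors, so it passes with probability at most $e^{-m(r_j-\delta/2)}$. By the union bound, all $k$ indices are decoded correctly with probability tending to one. Fano's inequality gives, on average over the codebook,

$$\mathsf I(i;\tilde V)\ge m\sum_j(r_j-\delta)-o(m).$$

The remote controller evaluates the linear formula for $Z_t^\circ$ with the decoded codewords. It projects the result onto the ball of radius $\sqrt{m(1+\operatorname{tr}\Delta)}$ to obtain $\tilde Z_t$. It then uses $\tilde x_t=x_t(\tilde Z_t)$ and $\tilde s_t=s_t(\tilde Z_t)$.

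By Chebyshev's inequality and the decoding bound, $\mathbb P(\tilde Z_t\ne Z_t^\circ)\to0$ uniformly in $t$. The second moments of $|Z^\circ_t|^2/m$ are bounded, so $\mathbb E|\tilde Z_t-Z_t^\circ|^2=o(m)$ uniformly in $t$.

Combining (28)–(30), some codebook has excess per copy at most

$$c_0+k\int_0^h\operatorname{tr}\big((\bar Q-\kappa H)\Delta(t)\big)\,dt+2\kappa k\delta+o(1).$$

Divide by the episode length $kh+2$. Let $m\to\infty$, then $\delta\to0$, then $k\to\infty$, and finally $h\to0$. The bound tends to $\operatorname{tr}((\bar Q-\kappa H)\Delta)$. Adding the cost $f(\Sigma_0,S_0)$ of the base scheme gives $f(\Sigma,S)$, by (26). ∎
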